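\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ufotwo}{\ensuremath{\mathbf{UFO}^2}}
\newcommand{\fotwo}{\ensuremath{\mathbf{FO}^2}}
\newcommand{\ctwo}{\ensuremath{\mathbf{C}^2}}
\newcommand{\ctwomod}{\ensuremath{\mathbf{C}^2_{\mathrm{mod}}}}
\newcommand{\wfomc}{\mathsf{WFOMC}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\vecn}{\mathbf{n}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of Domain-Liftability for Two-Variable Logic
with Counting and Modulo Counting Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

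\begin{abstract}
Weighted first-order model counting (WFOMC) is the problem of summing the weights of the models of a sentence over a domain of size $n$. Sun, Klipfel, Ku\v{z}elka, Wang and Chang proved that, for a fixed sentence and fixed weights, it can be solved in time polynomial in $n$ for \ctwomod{}, the relational two-variable logic with counting and modulo counting quantifiers. For sentences in their normal form with $M$ degree constraints, they obtained the bound $O(n^{2D+2^M-2})$. Here $D$ is the number of 1-types, multiplied by $k+1$ for each prescribed degree $k$ and by $k$ for each degree prescribed modulo $k$. Their proof uses three nested dynamic programs and a chain of reductions. In this paper, we give a short, self-contained proof that needs no dynamic program. One roots-of-unity identity handles both kinds of quantifier and expresses the count as the constant term of an explicit multinomial sum. For the same normal form, this sum can be evaluated with $O(n^D)$ arithmetic operations. Arbitrary \ctwomod{} sentences are covered by giving names to their subformulas.
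\end{abstract}

\section{Introduction}

In \emph{weighted first-order model counting} (WFOMC) \cite{vdb11a}, every predicate carries one weight for its true ground atoms and one for its false ground atoms. The weight of a model is the product over all atoms, and the task is to add up the weights of the models of a sentence over an $n$-element domain. Inference in many statistical relational models takes this form, and so do many enumeration problems. For example, if $E$ is required to be symmetric and irreflexive, the models of $\forall x\exists^{=k}y\colon E(x,y)$ are the labeled $k$-regular graphs.

A logic is \emph{domain-liftable} if WFOMC takes time polynomial in $n$ whenever the sentence and the weights are fixed. This was shown in turn for the universal two-variable fragment \ufotwo{} \cite{vdb11b}, for the full two-variable fragment \fotwo{} \cite{vdb14}, and for its extension \ctwo{} by counting quantifiers \cite{kuzelka21}. Sun et al.~\cite{sun} then proved it for \ctwomod{}, which can also count witnesses modulo a fixed integer. For sentences in normal form, their Theorems~1 and~2 give the running time $O(n^{2D+2^M-2})$. The parameter $M$ is the number of conjuncts that constrain the number of witnesses of each element, which we call its \emph{degree}. The parameter $D$ is the number of 1-types times a factor $k+1$ for each prescribed degree $k$ and a factor $k$ for each degree prescribed modulo $k$.

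Degree constraints are difficult because they couple the choices made for different pairs of elements. Sun et al.\ deal with this by recording how many witnesses each element has collected so far. Adding an element changes these records for the earlier elements, and three nested dynamic programs are used to follow the changes. Bringing a general sentence into normal form takes a further series of steps: naming subformulas, eliminating negations, Shannon expansion, two lemmas that supply dummy witnesses, interpolation, and Skolemization.

We remove the coupling. If $\omega$ is a primitive $m$-th root of unity and $0\le s<m$, then for every $d\in\nat$,
\begin{equation}\label{eq:idea}
  \frac1m\sum_{j=0}^{m-1}(t\omega^j)^{d-s}=
  \begin{cases}
    t^{d-s} & \text{if } d\equiv s \pmod m,\\
    0 & \text{otherwise.}
  \end{cases}
\end{equation}
The right-hand side is a polynomial in $t$. At $t=1$ it tests whether $d\equiv s \pmod m$, and at $t=0$ it tests whether $d=s$. On the left, $d$ occurs only as an exponent. So once an element has chosen its index $j$, each of its witnesses contributes the same factor $t\omega^j$, whatever the other witnesses are. The pairs become independent, and the usual calculation for \ufotwo{} applies.

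This paper makes the following contributions. Sentences contain no constants, the sentence and the weights are fixed, and time is measured in arithmetic operations.
\begin{itemize}
  \item We prove both theorems of \cite{sun} from one closed formula. The proof relies on no earlier result about WFOMC.
  \item For sentences in the normal forms of \cite{sun}, the proof gives time $O(n^D)$ and stores only a bounded number of values. For $M\ge1$, the exponent is at most half of the previous one.
  \item For arbitrary \ctwomod{} sentences, the only preprocessing is the naming of subformulas. Interpolation is needed only when the input itself has cardinality constraints.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and the origin of the ideas we use, and Section~\ref{sec:background} fixes notation. Section~\ref{sec:formula} derives the formula and the bound for \ctwo{}. Section~\ref{sec:mod} applies them to \ctwomod{}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:reductions} proves the two standard reductions that we need.

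\section{Related Work}\label{sec:related}

\paragraph{WFOMC reductions and closed formulas.}
Beame et al.~\cite{beame} wrote the WFOMC of a \ufotwo{} sentence as a multinomial sum over 1-types. Our formula is theirs with more types and with weights that depend on $t$. Ku\v{z}elka~\cite{kuzelka21} reduced \ctwo{} to that case by splitting a relation into functions, Skolemizing, and imposing cardinality constraints. T\'oth and Ku\v{z}elka~\cite{toth24} refined this reduction so that the exponent is quadratic in each counting parameter. Malhotra and Serafini~\cite{malhotra} gave a closed formula for \ctwo{}, without modulo quantifiers. Roots of unity were used for WFOMC by Ku\v{z}elka~\cite{kuzelka20}, who applied a Fourier transform to the total sizes of relations. We apply one to the degree of each element.

\paragraph{Dynamic programming over partial counts.}
The proof of Sun et al.~\cite{sun} is the only earlier one we know for \ctwomod{}. It extends the element-by-element recursion of \cite{toth23}. For \ctwo{}, Zou et al.~\cite{zou} have since given a single dynamic program that processes one pair of elements at a time. It keeps two histograms of outstanding witness requirements and takes time $O(n^{2q})$, where $q$ is the number of states of an element. Our proof keeps no partial counts, so it has no update rule or invariant to verify.

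\paragraph{Roots of unity in graph enumeration.}
Identity~\eqref{eq:idea} is classical, and so is its use on vertex degrees. Read~\cite{read} counted graphs with even degrees by assigning signs to the vertices. McKay~\cite{mckay}, following Liskovets, summed over roots of unity to count regular graphs, regular tournaments and related families. Mukherjee and Mukherjee~\cite{mukherjee} counted matrices whose line sums are divisible by a given integer, and deduced an enumeration of regular graphs. These works are the closest to ours in method, and we claim no novelty for the graph formulas in our examples. Recovering an exact value as the lowest coefficient in an auxiliary variable is also familiar from approximate bilinear algorithms \cite{bini}. Here it plays the part of the observation in \cite{kuzelka21} that $n$ degrees, each at least $k$, all equal $k$ if their sum is $kn$. Our contribution is to show that this method suffices for the whole of \ctwomod{} and improves the bound of \cite{sun}.

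\section{Background}\label{sec:background}

We write $\nat=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$, and $\ind{\cdot}$ is $1$ or $0$ according to whether its argument holds. The coefficient of $t^\ell$ in a Laurent polynomial $f\in\mathbb{C}[t,t^{-1}]$ is $[t^\ell]f$. We set $0^0=1$.

\subsection{Two-Variable Logic and Model Counting}

Sentences use the variables $x,y$, unary and binary predicates, and no constants or function symbols.\footnote{Other arities cause no difficulty. Nullary predicates are removed by a case distinction. For a predicate $P$ of arity $h>2$, the ground atoms with at most two distinct arguments belong to the 1-types and 2-tables defined below. Each remaining atom is invisible to the sentence and contributes a factor $w(P)+\bar w(P)$. In Appendix~\ref{app:cc}, $n^2$ then becomes $n^h$.} The domain is $[n]$ with $n\ge1$. For $S\subseteq\nat$, the formula $\exists^S y\colon\varphi$ states that the number of $y$ satisfying $\varphi$ belongs to $S$. The logic \ctwo{} has the quantifiers $\exists^{=k}$, $\exists^{\le k}$ and $\exists^{\ge k}$. The logic \ctwomod{} adds $\exists^{=\rho,k}$, $\exists^{\le\rho,k}$ and $\exists^{\ge\rho,k}$, which compare the remainder of the count modulo $k$ with $\rho$.

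A subset of $\nat$ is \emph{$m$-periodic} if it is a union of residue classes modulo $m$. It is \emph{ultimately periodic} if it differs from a periodic set in finitely many elements. Every quantifier above is $\exists^S$ for an ultimately periodic $S$. A \emph{cardinality constraint} prescribes the number $|P|$ of true ground atoms of a predicate $P$, and the prescribed value may be given together with $n$.

Let $w,\bar w$ assign real weights to the predicates. The weight $\W(L)$ of a set $L$ of literals has a factor $w(P)$ for each positive literal of $P$ in $L$ and a factor $\bar w(P)$ for each negative one. We identify a model $\mu$ with its set of ground literals and define
\[
  \wfomc(\Gamma,n,w,\bar w)=\sum_{\mu\models\Gamma}\W(\mu),
\]
where $\mu$ has domain $[n]$. As in \cite{sun,toth24}, running times count arithmetic operations at unit cost. We use field operations and zero tests on complex numbers, each of which amounts to $O(1)$ real operations. Remark~\ref{rem:bits} deals with bit complexity.

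\subsection{1-Types and 2-Tables}

Fix a vocabulary and a \ufotwo{} sentence $\Psi=\forall x\forall y\colon\psi(x,y)$, where $\psi$ is quantifier-free. A \emph{1-type} $\tau$ is a truth assignment to the atoms in $x$ alone, such as $U(x)$ and $R(x,x)$, that satisfies $\psi(x,x)$. Let $p$ be the number of 1-types. We assume $p\ge1$, since otherwise there are no models. A \emph{2-table} $\pi$ is a truth assignment to the atoms that contain both $x$ and $y$. We view both as sets of literals. Let $\Pi_{\tau,\tau'}$ be the set of 2-tables that satisfy $\psi(x,y)\land\psi(y,x)$ when $x$ has 1-type $\tau$ and $y$ has 1-type $\tau'$.

A model $\mu$ of $\Psi$ is then exactly a choice of a 1-type $\tau_a$ for each $a\in[n]$ and a 2-table $\pi_{ab}\in\Pi_{\tau_a,\tau_b}$ for each pair $a<b$. Its weight is
\begin{equation}\label{eq:weight}
  \W(\mu)=\prod_{a}\W(\tau_a)\prod_{a<b}\W(\pi_{ab}).
\end{equation}
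The \emph{configuration} of $\mu$ lists how many elements have each 1-type.

\section{A Closed Formula for \texorpdfstring{\ctwo{}}{C2}}\label{sec:formula}

\subsection{Normal Form}

The normal form for \ctwo{} used in \cite{sun} is
\begin{equation}\label{eq:nf}
  \Psi\land\bigwedge_{i\in[M]}\bigl(\forall x\exists^{=k_i}y\colon R_i(x,y)\bigr)
  \land\bigwedge_{j\in[N]}\bigl(\exists^{=u_j}x\colon U_j(x)\bigr),
\end{equation}
where $\Psi$ is a \ufotwo{} sentence and 1-types are taken over the whole vocabulary. In a given model, let $\deg_i(a)$ be the number of $b\in[n]$ for which $R_i(a,b)$ is true. We will allow the permitted degrees to depend on the 1-type. This costs nothing in the proof, and it is the reason that general sentences need so little preprocessing.

\begin{definition}[Degree specification]\label{def:spec}
A \emph{degree specification} consists of a \ufotwo{} sentence $\Psi$, binary predicates $R_1,\dots,R_M$, a set $S_{\tau,i}\subseteq\nat$ for each 1-type $\tau$ and each $i\in[M]$, and a set of \emph{admissible} configurations, membership in which can be tested in time $O(n)$. Its \emph{count} $Z_n$ is the total weight of the models of $\Psi$ over $[n]$ that have an admissible configuration and satisfy $\deg_i(a)\in S_{\tau_a,i}$ for all $a$ and $i$.
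\end{definition}

For \eqref{eq:nf}, take $S_{\tau,i}=\{k_i\}$, and call a configuration admissible if for each $j$ exactly $u_j$ elements have a 1-type containing $U_j(x)$. Then $Z_n$ is the WFOMC of \eqref{eq:nf}.

\subsection{Filters}

\begin{definition}[Filter]
A \emph{filter of size $m$} for $S\subseteq\nat$ is a list of $m$ pairs $(c_j,z_j)$, with $c_j\in\mathbb{C}[t,t^{-1}]$ and $z_j\in\mathbb{C}[t]$, such that for every $d\in\nat$ the sum
\[
  \Phi(d)=\sum_j c_j z_j^{\,d}
\]
is a polynomial in $t$ with constant term $\ind{d\in S}$.
\end{definition}

\begin{lemma}\label{lem:filter}
Let $m\ge1$. If $S\subseteq\{0,\dots,m-1\}$, or if $S$ is $m$-periodic, then $S$ has a filter of size $m$.
\end{lemma}

\begin{proof}
Put $\theta=t$ in the first case and $\theta=1$ in the second. Let $\omega$ be a primitive $m$-th root of unity, and set
\[
  z_j=\theta\omega^j,\qquad
  c_j=\frac1m\sum_{s\in S,\ s<m}z_j^{-s}\qquad(0\le j<m).
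\]
Write $d=qm+\rho$ with $0\le\rho<m$. The geometric sum $\sum_j\omega^{j(d-s)}$ equals $m$ for $s=\rho$ and vanishes for the other $s<m$. Hence $\Phi(d)=\ind{\rho\in S}\,\theta^{qm}$. Its constant term is $\ind{\rho\in S\text{ and }q=0}$ in the first case and $\ind{\rho\in S}$ in the second. Both equal $\ind{d\in S}$.
\end{proof}

\subsection{The Counting Formula}

Fix a degree specification and a filter of size $m_{\tau,i}$ for each $S_{\tau,i}$. A \emph{color} $\gamma$ consists of a 1-type $\tau^\gamma$ and, for each $i\in[M]$, a position in the filter for $S_{\tau^\gamma,i}$. Denote the pair in that position by $(c_{\gamma,i},z_{\gamma,i})$. We number the colors $1,\dots,D$, where
\[
  D=\sum_\tau\prod_{i\in[M]}m_{\tau,i}.
\]
Give colors and pairs of colors the weights
\begin{align*}
  v_\gamma&=\W(\tau^\gamma)\prod_{i\in[M]}
     c_{\gamma,i}\,z_{\gamma,i}^{\ind{R_i(x,x)\in\tau^\gamma}},\\
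  r_{\gamma,\delta}&=\sum_{\pi\in\Pi_{\tau^\gamma,\tau^\delta}}\W(\pi)\prod_{i\in[M]}
     z_{\gamma,i}^{\ind{R_i(x,y)\in\pi}}\,z_{\delta,i}^{\ind{R_i(y,x)\in\pi}}.
\end{align*}
These do not depend on $n$, and each $r_{\gamma,\delta}$ is a polynomial in $t$. Exchanging $x$ and $y$ in the 2-tables shows that $r_{\gamma,\delta}=r_{\delta,\gamma}$. The class sizes $\vecn=(n_1,\dots,n_D)$ of a coloring of $[n]$ determine a configuration. We call $\vecn$ and the coloring admissible if that configuration is admissible.

\begin{lemma}\label{lem:formula}
With $\vecn$ ranging over the admissible vectors in $\nat^D$ whose entries sum to $n$,
\begin{equation}\label{eq:formula}
  Z_n=[t^0]\sum_{\vecn}\binom{n}{n_1,\dots,n_D}
  \prod_{\gamma}v_\gamma^{\,n_\gamma}\,r_{\gamma,\gamma}^{\binom{n_\gamma}{2}}
  \prod_{\gamma<\delta}r_{\gamma,\delta}^{\,n_\gamma n_\delta}.
\end{equation}
\end{lemma}

\begin{proof}
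Let $\Phi_{\tau,i}$ be the sum given by the filter for $S_{\tau,i}$, and consider
\[
  A=\sum_{\mu}\W(\mu)\prod_{a\in[n]}\prod_{i\in[M]}\Phi_{\tau_a,i}\bigl(\deg_i(a)\bigr),
\]
where $\mu$ ranges over all models of $\Psi$ with an admissible configuration. Each factor $\Phi_{\tau_a,i}(\deg_i(a))$ is a polynomial whose value at $t=0$ is $\ind{\deg_i(a)\in S_{\tau_a,i}}$. Therefore $[t^0]A=Z_n$.

Now multiply out the product. Choosing one term of every $\Phi$ means choosing a coloring $\sigma\colon[n]\to[D]$ with $\tau^{\sigma(a)}=\tau_a$ for all $a$, and the resulting term of $A$ is
\[
  \W(\mu)\prod_{a,i}c_{\sigma(a),i}\,z_{\sigma(a),i}^{\deg_i(a)}.
\]
It has one factor $z_{\sigma(a),i}$ for each true atom $R_i(a,b)$. That atom lies in the 1-type of $a$ if $b=a$, and in the 2-table of the pair $\{a,b\}$ otherwise. By \eqref{eq:weight}, the term is thus $\prod_a v_{\sigma(a)}$ times, for each $a<b$, the summand of $r_{\sigma(a),\sigma(b)}$ indexed by $\pi_{ab}$. For fixed $\sigma$ the 2-tables $\pi_{ab}$ vary independently, and summing over them gives
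\begin{equation}\label{eq:colorings}
  A=\sum_{\sigma\text{ admissible}}\ \prod_a v_{\sigma(a)}\prod_{a<b}r_{\sigma(a),\sigma(b)}.
\end{equation}
Since $r$ is symmetric, a term of \eqref{eq:colorings} depends only on the class sizes of $\sigma$. Grouping the colorings by their class sizes gives \eqref{eq:formula}.
\end{proof}

\begin{example}
For $k$-regular graphs with unit weights there is one 1-type, and the colors correspond to $j=0,\dots,k$. With $\omega$ a primitive $(k+1)$-th root of unity, $v_j=(t\omega^j)^{-k}/(k+1)$ and $r_{j,l}=1+\omega^{j+l}t^2$. For $k=1$, formula \eqref{eq:formula} reads
\[
  Z_n=2^{-n}\sum_{h=0}^n(-1)^h\binom nh\,
  [t^n]\,(1+t^2)^{\binom h2+\binom{n-h}2}(1-t^2)^{h(n-h)}.
\]
At $n=4$ this is $(15+12-6+12+15)/16=3$, the number of perfect matchings on four vertices.
\end{example}

\subsection{Complexity Analysis}

The sum \eqref{eq:formula} has $O(n^{D-1})$ summands, each a Laurent polynomial with $O(n^2)$ terms. Simply multiplying them out takes polynomial time, which is all that domain-liftability requires. To obtain the exponent $D$, we use the standard recurrence for powers of a power series \cite[Section~4.7]{knuth}.

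\begin{lemma}\label{lem:time}
For a fixed degree specification with fixed filters, $Z_n$ can be computed in time $O(n^D)$ while storing $O(1)$ numbers. The implied constants do not depend on the weights.
\end{lemma}

\begin{proof}
It suffices to treat each $\vecn$ in time $O(n)$. This is enough to test admissibility and to compute the multinomial coefficient. What remains is the constant term of a product of boundedly many powers, with exponents at most $n^2$.

Omit the powers with exponent $0$. If a remaining base is zero, so is the product. Otherwise, take a power of $t$ out of each base to write the product as $t^{-L}F$, where $F=\prod_j f_j^{e_j}$ and the $f_j$ are polynomials of bounded degree with $f_j(0)\ne0$. We need the coefficient $F_L$ of $t^L$ in $F$, where $F_\ell=0$ for $\ell<0$. Only the $v_\gamma$ can contain negative powers of $t$, and their exponents sum to $n$. So $L$ is at most a constant times $n$.

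Put $Q=\prod_j f_j$ and $H=\sum_j e_jf_j'\,Q/f_j$. These are polynomials of bounded degree with $QF'=HF$. Comparing the coefficients of $t^{\ell-1}$ gives
\[
  \ell\,Q_0F_\ell=\sum_{h=1}^{\deg Q}\bigl(H_{h-1}-(\ell-h)Q_h\bigr)F_{\ell-h}
  \qquad(\ell\ge1).
\]
Compute $F_0=\prod_j f_j(0)^{e_j}$ by repeated squaring. Since $Q_0\ne0$, each further coefficient is obtained in time $O(1)$ from the preceding $\deg Q$ coefficients.
\end{proof}

\begin{theorem}\label{thm:c2}
For a fixed sentence $\Gamma$ of the form \eqref{eq:nf}, $\wfomc(\Gamma,n,w,\bar w)$ can be computed with $O(n^D)$ arithmetic operations, where $D=p\prod_{i=1}^M(k_i+1)$. The same bound holds if any of the quantifiers $\exists^{=k_i}$ and $\exists^{=u_j}$ are replaced by $\exists^{\le k_i}$ and $\exists^{\le u_j}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:filter}, the sets $\{k_i\}$ and $\{0,\dots,k_i\}$ have filters of size $k_i+1$. The conjuncts on the $U_j$ only determine which configurations are admissible. Apply Lemma~\ref{lem:time}.
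\end{proof}

Since $D\le 2D+2^M-2$, this implies the bound in \cite[Theorem~1]{sun}.

\section{Extension to Modulo Counting Quantifiers}\label{sec:mod}

The normal form for \ctwomod{} used in \cite{sun} is
\begin{equation}\label{eq:nfmod}
  \Gamma_0\land\bigwedge_{i\in[M']}\bigl(\forall x\exists^{=\rho_i,k_i'}y\colon R_i'(x,y)\bigr)
  \land\bigwedge_{j\in[N']}\bigl(\exists^{=\rho_j',u_j'}x\colon U_j'(x)\bigr),
\end{equation}
where $\Gamma_0$ has the form \eqref{eq:nf}. Lemma~\ref{lem:filter} already provides the filters for the new conjuncts.

\begin{theorem}\label{thm:mod}
\leavevmode
\begin{enumerate}
  \item[(a)] For a fixed sentence $\Gamma$ of the form \eqref{eq:nfmod}, $\wfomc(\Gamma,n,w,\bar w)$ can be computed with $O(n^{D_{\mathrm{mod}}})$ arithmetic operations, where
  \[
    D_{\mathrm{mod}}=p\prod_{i=1}^{M}(k_i+1)\prod_{i=1}^{M'}k_i'.
  \]
  The same bound holds with $\le$ in place of $=$ in any of the quantifiers.
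  \item[(b)] The logic \ctwomod{} is domain-liftable. The same holds for two-variable logic with quantifiers $\exists^S$ for arbitrary ultimately periodic sets $S$, and it remains true when cardinality constraints are conjoined to the sentence.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The degrees allowed for $R_i'$ form a $k_i'$-periodic set, which has a filter of size $k_i'$ by Lemma~\ref{lem:filter}. The conjuncts on the $U_j'$ only restrict the configuration. Treat $\Gamma_0$ as in Theorem~\ref{thm:c2} and apply Lemma~\ref{lem:time}.

(b) Naming the quantified subformulas (Appendix~\ref{app:naming}) preserves the WFOMC and yields a sentence
\begin{equation}\label{eq:general}
  \Psi\land\bigwedge_{i\in[M]}\forall x\colon
  \bigl(P_i(x)\leftrightarrow\exists^{S_i}y\colon R_i(x,y)\bigr)
\end{equation}
with $\Psi$ in \ufotwo{} and each $S_i$ ultimately periodic. This is a degree specification in which every configuration is admissible: take $S_{\tau,i}=S_i$ if $P_i(x)\in\tau$, and $S_{\tau,i}=\nat\setminus S_i$ otherwise.

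Each such set $S$ is ultimately periodic, so there is a periodic set $S'$ for which $S\setminus S'$ and $S'\setminus S$ are finite. We have
\[
  \ind{d\in S}=\ind{d\in S'}+\ind{d\in S\setminus S'}-\ind{d\in S'\setminus S}.
\]
Lemma~\ref{lem:filter} gives filters for the three sets on the right. Concatenating them, with the $c_j$ of the third negated, gives a filter for $S$. Lemma~\ref{lem:time} now gives polynomial time. Cardinality constraints are handled by interpolation (Appendix~\ref{app:cc}).
\end{proof}

Since $D_{\mathrm{mod}}\le 2D_{\mathrm{mod}}+2^{M+M'}-2$, this implies both the liftability statement and the bound in \cite[Theorem~2]{sun}. Ultimately periodic quantifiers \cite{benedikt} are mentioned there as future work. They are Boolean combinations of \ctwomod{} quantifiers, so that case could also be deduced from \ctwomod{} itself.

\begin{example}
Consider graphs in which every degree is congruent to $\rho$ modulo $2$. There are two colors $j=0,1$, with $v_j=(-1)^{j\rho}/2$, $r_{0,0}=r_{1,1}=2$ and $r_{0,1}=0$. Only the two constant colorings contribute, so $Z_n=(1+(-1)^{\rho n})\,2^{\binom n2-n}$. For $\rho=0$ this is the familiar number $2^{\binom{n-1}2}$ of even graphs.
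\end{example}

\begin{remark}[Exact arithmetic]\label{rem:bits}
For rational weights, the whole computation takes place in one fixed cyclotomic field, where an operation costs $O(1)$ rational operations. In Lemma~\ref{lem:time}, $F$ is a product of $O(n^2)$ factors taken from boundedly many polynomials of bounded degree. Their coefficients have $O(\log n)$ bits, even for the weights used in Appendix~\ref{app:cc}. Hence the $F_\ell$ and the partial sums of \eqref{eq:formula} have $O(n^2\log n)$ bits, and the running time is also polynomial in bit operations.
\end{remark}

\begin{remark}[Linear order]
Outside their theorems, Sun et al.\ note that their algorithm supports a predicate that is required to be a linear order. Our argument also gives polynomial time in that setting, although we do not claim the exponent $D$ for it. The count is $n!$ times the count in which the predicate is the natural order of $[n]$. Fixing the order only restricts the 1-types and the 2-tables $\pi_{ab}$, so \eqref{eq:colorings} still holds, with $r$ no longer symmetric. Let $T(\vecn)$ be the sum of the products in \eqref{eq:colorings} over all colorings with class sizes $\vecn$, and let $\mathbf e_\delta$ be the $\delta$-th unit vector. Splitting on the color of the last element gives the recurrence of \cite{toth23},
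\[
  T(\mathbf 0)=1,\qquad
  T(\vecn)=\sum_{\delta\colon n_\delta\ge1}T(\vecn-\mathbf e_\delta)\,v_\delta
  \prod_\gamma r_{\gamma,\delta}^{(\vecn-\mathbf e_\delta)_\gamma}.
\]
It involves $O(n^D)$ Laurent polynomials with $O(n^2)$ terms each.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Writing each degree constraint as a short sum of powers turns WFOMC for \ctwomod{} into the multinomial sum known from \ufotwo{}, followed by the extraction of one coefficient. This proves domain-liftability and, for sentences in normal form, lowers the exponent from $2D+2^M-2$ to $D$. These are worst-case operation counts, and we have not compared implementations. Since \eqref{eq:formula} has the same shape as the \ufotwo{} sum, it would be natural to combine it with decomposition methods for that sum, such as \cite{zheng}.

\appendix

\section{WFOMC Reductions for General Sentences}\label{app:reductions}

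Both steps below are standard. The first is Scott's renaming argument (see \cite{gkv}), and the second is the interpolation argument of \cite{kuzelka21}.

\subsection{Naming Subformulas}\label{app:naming}

Let $\Gamma$ be a two-variable sentence whose quantifiers are $\forall$, $\exists$, or $\exists^S$ with $S$ ultimately periodic. Rewrite $\exists$ as $\exists^{\ge1}$ and $\forall$ as $\exists^{=0}\neg$, and call the result $\chi$. As the domain is nonempty, $\Gamma$ is equivalent to $\forall x\forall y\colon\chi$.

While $\chi$ contains a quantifier, choose an innermost quantified subformula. It is $\exists^S y\colon\varphi(x,y)$ or $\exists^S x\colon\varphi(y,x)$ for a quantifier-free $\varphi$, which need not mention both variables. Replace it by $P(x)$ or $P(y)$, respectively, and record the definitions
\[
  \forall x\forall y\colon\bigl(R(x,y)\leftrightarrow\varphi(x,y)\bigr),
  \qquad
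  \forall x\colon\bigl(P(x)\leftrightarrow\exists^S y\colon R(x,y)\bigr),
\]
where $P$ and $R$ are new predicates with both weights equal to $1$. When $\chi$ is quantifier-free, merge $\forall x\forall y\colon\chi$ with the definitions of the first kind into one \ufotwo{} sentence $\Psi$. Together with the definitions of the second kind, this has the form \eqref{eq:general}.

Each pair of definitions determines its new predicates from earlier ones. So every interpretation of the original vocabulary has exactly one expansion that satisfies all the definitions, and the expansion has the same weight. In it, each replaced subformula agrees with its replacement under every assignment to $x$ and $y$. The expansion therefore satisfies \eqref{eq:general} exactly when the original interpretation satisfies $\Gamma$, and the two sentences have the same WFOMC.

\subsection{Cardinality Constraints}\label{app:cc}

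Suppose that the cardinalities of the predicates $B_1,\dots,B_h$ are constrained. Drop these constraints and replace each weight $w(B_j)$ by $s_j\,w(B_j)$. The WFOMC becomes a polynomial in $s_1,\dots,s_h$ of degree at most $n^2$ in each variable. Its coefficient of $s_1^{d_1}\cdots s_h^{d_h}$ is the total weight of the models with $|B_j|=d_j$ for all $j$. Since the bound in Lemma~\ref{lem:time} does not depend on the weights, we can evaluate this polynomial on the grid $\{0,\dots,n^2\}^h$ in polynomial time. Interpolation then gives all its coefficients.

\end{document}
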